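# Sharp Thresholds for Approximating Asymmetric Modularity in Directed Networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Aberrant Linking Behavior, Directed Networks, Modularity, Hardness of Approximation, Approximation Algorithms.

**Abstract:** Asymmetric modularity measures how well a partition of a directed network separates normal agents from aberrant ones. Hochbaum, Spaen and Velednitsky introduced the metric and proved that maximizing it is NP-hard. We prove that it is NP-hard even to decide whether the maximum is positive. Hence no polynomial-time algorithm has a finite approximation ratio, unless P = NP. For loopless graphs with positive integer weights, we also determine where this hardness begins. If no vertex holds more than 1/15 of the total weighted degree, there is a constant-factor approximation algorithm. For every fixed bound above 1/15, no finite ratio is possible unless P = NP. A second threshold, which we locate up to a constant factor, occurs when the largest arc weight reaches the square root of the total weight. Unweighted graphs admit a constant-factor approximation, although exact maximization remains NP-hard on them.

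## 1 INTRODUCTION

Reputable websites seldom point to spam, and genuine users seldom follow fake accounts. Links in the opposite direction are common. A method that separates normal agents from aberrant ones should therefore leave few links from the first group to the second. To evaluate such methods without ground truth, Hochbaum et al. (2019) introduced *asymmetric modularity*. This metric rewards links inside the two clusters and penalizes links from the normal cluster to the aberrant one.

Hochbaum et al. (2019, Claim 2) proved that maximizing the metric is NP-hard. Their reduction starts from minimum bisection and adds two vertices with very heavy arcs. It does not show whether a nearly optimal partition can be found efficiently, or whether the problem is hard without dominant vertices and large weights. To our knowledge, it is the only earlier complexity result for this metric.

More is known about classical modularity (Newman and Girvan, 2004). Maximizing it is NP-hard (Brandes et al., 2008) and APX-hard, also in its usual directed form (DasGupta and Desai, 2013). Additive approximations are obtained by semidefinite programming (Kawase et al., 2016; García-Soriano and Miyauchi, 2026). Graphs of modularity zero are studied in (McDiarmid and Skerman, 2023).

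The work closest to ours is (Dinh et al., 2015). Its authors rule out every finite ratio for classical modularity by showing that the sign of the optimum is hard to determine. We adopt that strategy, but their result does not carry over. One of their reductions produces large, nearly regular graphs, and we show that such graphs always have positive asymmetric modularity.

Let $n$ be the number of vertices, $W$ the total arc weight, and $B$ the largest arc weight. Graphs are loopless and weights are positive integers. We prove the following results for asymmetric modularity.

1. For every fixed $\varepsilon>0$, it is NP-hard to distinguish an optimum of $0$ from an optimum of at least $n^{-\varepsilon}$. This holds when no vertex has more than a $1/15+\varepsilon$ share of the total degree. Separately, it holds when $B\le 2\sqrt W$.
2. The constant $1/15$ is best possible unless P = NP. If no share exceeds $1/15$, there is a polynomial-time $352$-approximation.
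3. The order $\sqrt W$ is best possible unless P = NP. If $B\le\sqrt W/15000$, there is a polynomial-time $O(B^2)$-approximation. On unweighted graphs a constant ratio is achievable, and exact maximization is NP-hard.
4. If the optimum is at least $(\log n)^{-1/3}$, a partition of positive value can be found in polynomial time. Under the Exponential Time Hypothesis (ETH), this fails for $(\log n)^{-9}$.

Section 2 sets up notation and tools. Section 3 gives the hardness result, and section 4 gives the approximation algorithms. Section 5 treats the detection of a positive optimum, and section 6 concludes. The proofs of the claims are in the appendix.

## 2 PRELIMINARIES

**Notation.** Let $G=(V,A)$ be a directed graph without loops or isolated vertices. Each arc has a positive integer weight $w_{ij}$, and $w_{ij}=0$ for non-arcs. The graph is *symmetric* if $w_{ij}=w_{ji}$ for all $i,j$, and *unweighted* if $B=1$. Logarithms are in base 2.

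For a partition $(C_0,C_1)$ of $V$, let $W_{pq}$ be the weight of the arcs from $C_p$ to $C_q$. Its asymmetric modularity, called modularity from here on, is

$$Q=\frac{4\left(W_{00}W_{11}-\frac34W_{01}^2\right)}{W^2}.\tag{AsymMod}$$

Let OPT be the maximum of $Q$. We allow an empty cluster, so $0\le\mathrm{OPT}\le1$. A partition is *proper* if both clusters are nonempty. An algorithm has *ratio* $c$ if it always returns a partition with $Q\ge\mathrm{OPT}/c$.

**Shares.** Put $P_{ij}=(w_{ij}+w_{ji})/2W$. The *share* of vertex $i$ is its fraction of the total weighted degree,

$$\pi_i=\sum_jP_{ij}=\frac{d_i^{in}+d_i^{out}}{2W}.$$

We write $\pi_{\max}$ for the largest share, $\pi(S)=\sum_{i\in S}\pi_i$, and $P(S,S')=\sum_{i\in S,j\in S'}P_{ij}$.

**Symmetrization.** For $S\subseteq V$, let $b=\pi(S)$ and $x=P(S,V\setminus S)\le\frac12$. The weights inside $S$ and inside its complement are $(b-x)W$ and $(1-b-x)W$. The two directions across the cut have average weight $xW$. Thus one of the choices $C_1=S$ and $C_0=S$ has modularity at least

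$$\begin{aligned}q(S)&=4(b-x)(1-b-x)-3x^2\\&=4b(1-b)-4x+x^2\\&=4\left(P(S,S)-b^2\right)+x^2.\end{aligned}\tag{Sym}$$

Our algorithms always try both choices. In a symmetric graph, both have modularity exactly $q(S)$.

**Stability.** The *profile* of a partition is the probability vector $u$ with entries $u_{pq}=W_{pq}/W$. We have $Q=\Phi(u)$, where $\Phi(u)=4u_{00}u_{11}-3u_{01}^2$. At any probability vector, the partial derivatives $4u_{11}$, $4u_{00}$, $-6u_{01}$ and $0$ lie in an interval of length at most 6. Integrating along the segment between probability vectors $u$ and $u'$ gives

$$|\Phi(u)-\Phi(u')|\le3\|u-u'\|_1.\tag{Lip}$$

**Derandomization.** Both $Q$ and $q$ are polynomials of degree at most four in the vertex labels. If the labels are independent with given rational probabilities, the method of conditional expectations finds a labeling of at least the expected value in polynomial time. All our algorithms are therefore deterministic.

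**Existing Results.** We use four known facts.

- A graph on $s$ vertices with no clique of size $k+1$ has at most $(1-1/k)s^2/2$ edges (Turán, 1941).
- The clique problem is NP-hard (Karp, 1972). Under ETH, it has no $2^{o(\nu)}$-time algorithm on $\nu$-vertex graphs (Impagliazzo et al., 2001).
- Maximum cut is NP-hard on cubic graphs (Yannakakis, 1978).
- Suppose a function of independent variables changes by at most $c_i$ when variable $i$ changes. Then its variance is at most $\frac14\sum_ic_i^2$ (Boucheron et al., 2013, Corollary 3.2).

## 3 HARDNESS OF APPROXIMATION

The constant $1/15$ comes from the complete graph on fifteen vertices. With unit weights, a split into seven and eight vertices gives $W_{00}W_{11}=42\cdot56=\frac34W_{01}^2$, so its modularity is exactly zero. Rescaling the arcs at one vertex, in either direction, makes every split negative.

**Claim 1.** *Consider the symmetric complete graph on fifteen vertices in which the arcs at one vertex $h$ have weight $t>0$ and all other arcs have weight 1. If $t\ne1$, every proper partition has negative modularity.*

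We use a heavy copy of this graph as an *anchor*, and attach a light graph to $h$. A partition of positive modularity cannot split the anchor, so one cluster $S$ lies in the light graph. The sign of the modularity is then governed by the number of edges in $S$ divided by $|S|^2$. The maximum of this density reveals the clique number, as in (Motzkin and Straus, 1965). Using a star as the anchor instead gives instances with small weights.

**Claim 2.** *Fix $\varepsilon>0$. Consider symmetric graphs with polynomially bounded weights, restricted to either one of the following classes:*

*(a) graphs with $\pi_{\max}\le\frac1{15}+\varepsilon$;*

*(b) graphs with $B\le2\sqrt W$.*

*In each class, it is NP-hard to distinguish graphs with $\mathrm{OPT}\ge n^{-\varepsilon}$ from graphs in which every proper partition has negative modularity. Under ETH, no polynomial-time algorithm makes this distinction even when $n^{-\varepsilon}$ is replaced by $(\log n)^{-9}$.*

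An algorithm with a finite ratio returns a positive value whenever the optimum is positive. This gives the following consequence.

**Corollary 1.** *Unless P = NP, no polynomial-time algorithm for maximizing* (AsymMod) *has a finite ratio on either class, even if the ratio may depend on the input.*

## 4 APPROXIMATION ALGORITHMS

We now show that neither restriction in claim 2 can be tightened substantially.

### 4.1 Bounded Shares

Start with each vertex in its own group. While two groups have combined share at most $1/20$, merge them. At most forty groups remain. Try every union of groups as $C_1$, and return the best partition.

**Claim 3.** *On graphs with $\pi_{\max}\le1/15$, this polynomial-time algorithm has ratio 352.*

The guarantee includes the boundary $\pi_{\max}=1/15$, where the optimum can be zero. Together with corollary 1, it gives a dichotomy.

**Corollary 2.** *Assume P $\ne$ NP and fix $\tau>0$. On graphs with $\pi_{\max}\le\tau$, maximizing* (AsymMod) *admits a constant ratio in polynomial time if $\tau\le1/15$, and no finite ratio if $\tau>1/15$.*

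### 4.2 Bounded Weights

When weights are small, a vertex of large share must have many neighbors. This suffices for an approximation without any assumption on the shares.

**Claim 4.** *There is a polynomial-time algorithm with ratio $O(B^2)$ on graphs with $B\le\sqrt W/15000$.*

For a fixed bound on $B$, the graphs not covered by claim 4 have bounded size and can be solved by enumeration.

**Corollary 3.** *For every fixed bound on the weights, and in particular on unweighted graphs, maximizing* (AsymMod) *admits a constant ratio in polynomial time.*

The algorithms of this section cannot be made exact unless P = NP. The next proof uses graph complementation (Garey et al., 1974) in the two-copy form of (Dinh et al., 2015).

**Claim 5.** *Maximizing* (AsymMod) *is NP-hard on unweighted, symmetric, regular graphs.*

## 5 DETECTING POSITIVE MODULARITY

The gap in claim 2 tends to zero as the graph grows. This is unavoidable unless P = NP. The reason is that a graph either contains an easily found star of positive modularity, or has few large normalized eigenvalues.

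**Claim 6.** *There is a polynomial-time algorithm that finds a partition of positive modularity whenever*

$$\sum_{i,j}\frac{P_{ij}^2}{\pi_i\pi_j}>7.$$

Graphs with few large eigenvalues can be handled by subspace enumeration (Kolla, 2011; Arora et al., 2010). We combine it with linear programming and enumeration of the heavy vertices, following (Frieze and Kannan, 1999; Oveis Gharan and Trevisan, 2012).

**Claim 7.** *Given a rational $\delta\in(0,1]$ and a graph with $\mathrm{OPT}\ge\delta$, a partition of positive modularity can be found in time $2^{O(\delta^{-2}\log(2/\delta))}$ times a polynomial in the input length.*

The running time is polynomial for $\delta\ge(\log n)^{-1/3}$. Under ETH, claims 2 and 7 therefore place the limit of efficient detection at an inverse polylogarithmic value.

## 6 CONCLUSIONS

We strengthened the NP-hardness of maximizing asymmetric modularity to hardness of approximation within any factor. Assuming P $\ne$ NP, this hardness begins exactly when a vertex may hold more than $1/15$ of the total degree. In terms of weights, it begins at order $\sqrt W$.

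Our algorithms serve to locate these thresholds, and their constants are too large for practical use. We have not determined the best ratio below the share threshold, the constant in the weight threshold, or the exponent of $\log n$ in section 5.

## REFERENCES

Arora, S., Barak, B., and Steurer, D. (2010). Subexponential algorithms for unique games and related problems. In *Proceedings of FOCS*, pages 563–572.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Brandes, U., Delling, D., Gaertler, M., Görke, R., Hoefer, M., Nikoloski, Z., and Wagner, D. (2008). On modularity clustering. *IEEE Transactions on Knowledge and Data Engineering*, 20(2):172–188.

DasGupta, B. and Desai, D. (2013). On the complexity of Newman's community finding approach for biological and social networks. *Journal of Computer and System Sciences*, 79(1):50–67.

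Dinh, T. N., Li, X., and Thai, M. T. (2015). Network clustering via maximizing modularity: Approximation algorithms and theoretical limits. In *Proceedings of ICDM*. arXiv:1602.01016.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*, 19(2):175–220.

García-Soriano, D. and Miyauchi, A. (2026). Hermite brings a laptop: Analyzing Frieze-Jerrum rounding yields improved approximations for clustering problems. arXiv:2609.35453.

Garey, M. R., Johnson, D. S., and Stockmeyer, L. (1974). Some simplified NP-complete problems. In *Proceedings of STOC*, pages 47–63.

Hochbaum, D. S., Spaen, Q., and Velednitsky, M. (2019). Detecting aberrant linking behavior in directed networks. In *Proceedings of IC3K*, pages 72–82.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530.

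Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum.

Kawase, Y., Matsui, T., and Miyauchi, A. (2016). Additive approximation algorithms for modularity maximization. arXiv:1601.03316.

Kolla, A. (2011). Spectral algorithms for unique games. *Computational Complexity*, 20(2):177–206.

McDiarmid, C. and Skerman, F. (2023). On graphs with modularity zero or near-zero. arXiv:2311.06875.

Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540.

Newman, M. E. J. and Girvan, M. (2004). Finding and evaluating community structure in networks. *Physical Review E*, 69(2):026113.

Oveis Gharan, S. and Trevisan, L. (2012). A new regularity lemma and faster approximation algorithms for low threshold rank graphs. arXiv:1212.1831.

Turán, P. (1941). On an extremal problem in graph theory (in Hungarian). *Matematikai és Fizikai Lapok*, 48:436–452.

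Yannakakis, M. (1978). Node- and edge-deletion NP-complete problems. In *Proceedings of STOC*, pages 253–264.

## APPENDIX

### Proof of Claim 1

By symmetry, assume that $h\in C_0$. Suppose $C_0$ has $j$ other vertices, so that $C_1$ has $k=14-j\ge1$ vertices. Then

$$W_{00}=j(j-1+2t),\qquad W_{11}=k(k-1),\qquad W_{01}=k(j+t).$$

Since $(j+1)(j-1+2t)=(j+t)^2-(t-1)^2$ and $j(k-1)=(j+1)k-14$,

$$\frac{W_{00}W_{11}}{W_{01}^2}=\left(1-\frac{14}{(j+1)k}\right)\left(1-\frac{(t-1)^2}{(j+t)^2}\right).$$

The positive integers $j+1$ and $k$ sum to 15, so their product lies in $[14,56]$. The first factor thus lies in $[0,\frac34]$. The second is less than 1, so the product is less than $\frac34$. □

### Proof of Claim 2

We are given an undirected graph $F$ on $\nu$ vertices and an integer $k$ with $2\le k<\nu$. The question is whether $F$ has a clique of size $k+1$. We may assume that $\nu$ exceeds any constant depending on $\varepsilon$.

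*Construction.* Let $r$ be a positive integer, chosen at the end. All estimates are uniform in $r$. Replace each vertex of $F$ by $r$ nonadjacent copies, and join two copies when their originals are adjacent. The resulting graph $F'$ has $N=r\nu$ vertices and the same clique number as $F$. Set

$$a=N\nu^3,\qquad T=\frac34a^2\left(1+\frac1k+\frac1{2k^2}\right).$$

Direct multiplication gives

$$\frac{k}{k+1}\,T=\frac34a^2\left(1+\frac1{2k(k+1)}\right),\qquad\frac{k-1}{k}\,T\le\frac34a^2\left(1-\frac1{2\nu^2}\right).\tag{1}$$

Below, a *link* of weight $w$ is a pair of opposite arcs, each of weight $w$. Turn each edge of $F'$ into a link of weight 1. Add a vertex $h$ with a link of weight $a$ to every vertex of $F'$. Complete the graph $G$ with one of two anchors.

(a) Let $R=\lceil1/\varepsilon\rceil$ and $M=\lceil T/(210R+28)\rceil$. Add fourteen vertices. Link them to each other with weight $RM$, and to $h$ with weight $(R+1)M$.

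(b) Add $\lceil T/2a\rceil$ leaves, each linked to $h$ with weight $a$.

In both cases the total arc weight of the anchor lies in $[T,T+2a]$. The other arcs have total weight at most $2aN+N^2=O(a^2\nu^{-3})$. Hence

$$T\le W\le T\left(1+O(\nu^{-3})\right)\le2a^2.\tag{2}$$

In case (a), every share is at most

$$\frac{14(R+1)}{210R+28}+O(\nu^{-3})\le\frac1{15}+\frac1{15R}+O(\nu^{-3})\le\frac1{15}+\varepsilon.$$

In case (b), $B=a\le2\sqrt W$. Since $a\le n^4$, all weights are polynomially bounded.

*Suppose $F$ has a clique of size $k+1$.* Let $C_1$ consist of the $s=r(k+1)$ copies of its vertices. Then

$$W_{00}\ge T,\qquad W_{11}=\frac{k}{k+1}s^2,\qquad W_{01}\le s(a+N)=as(1+\nu^{-3}).$$

For large $\nu$ we have $3\nu^{-3}\le\frac1{4k(k+1)}$. By (1),

$$W_{00}W_{11}-\frac34W_{01}^2\ge\frac34a^2s^2\left(\frac1{2k(k+1)}-\frac3{\nu^3}\right)\ge\frac3{16}a^2r^2.$$

Using (2) and $a=r\nu^4$, we obtain $\mathrm{OPT}\ge\frac3{16}\nu^{-8}$.

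*Suppose $F$ has no such clique.* Take a proper partition. As $G$ is symmetric, we may assume that $h\in C_0$.

First suppose that $C_1$ contains only vertices of $F'$ and leaves. This always holds in case (b). Let $s=|C_1|\ge1$. The arcs leaving $h$ give $W_{01}\ge as$. Turán's theorem gives $W_{11}\le\frac{k-1}ks^2$. By (1) and (2),

$$W_{00}W_{11}\le W\,\frac{k-1}ks^2\le\frac34a^2s^2\left(1-\frac1{2\nu^2}\right)\left(1+O(\nu^{-3})\right)<\frac34W_{01}^2.$$

Otherwise we are in case (a), and the partition splits the anchor. Modularity is unchanged when all weights are scaled. By claim 1 with $t=1+1/R$, every proper partition of the anchor alone has modularity at most $-c_R$, where $c_R>0$ depends only on $R$. Including the remaining arcs changes the profile by $O(\nu^{-3})$. By (Lip), $Q\le-c_R+O(\nu^{-3})<0$.

*Choice of $r$.* We have $n\ge r$, and the construction takes time polynomial in $r$ and $\nu$. With $r=\nu^{\lceil9/\varepsilon\rceil}$, the reduction is polynomial and $n^{-\varepsilon}\le\nu^{-9}\le\frac3{16}\nu^{-8}$. This proves NP-hardness.

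With $r=2^{\lceil\nu^{0.9}\rceil}$, we have $(\log n)^{-9}\le\nu^{-8.1}\le\frac3{16}\nu^{-8}$. A polynomial-time algorithm for this gap would solve the clique problem in time $2^{O(\nu^{0.9})}$, contradicting ETH. □

### Proof of Claim 3

Let ALG be the value returned, and let $g$ be the final number of groups. Write $y_i$ for 15 times the share of group $i$. Then $\sum_iy_i=15$ and $0<y_i\le1$, so $g\ge15$. Every merged group has $y_i\le\frac34$. Any two groups satisfy $y_i+y_j>\frac34$, so all but at most one have $y_i>\frac38$. This gives $g\le40$.

If $g=15$, then every $y_i$ equals 1. No merge took place, and the search is exact. Assume that $g\ge16$, and set

$$\sigma=\sum_i(y_i/15)^2,\qquad D=\sum_iy_i(1-y_i)=15-225\sigma.$$

Add an empty group if $g$ is odd, and let $S$ be the union of a uniformly random half of the groups. Any two groups are separated with the same probability $\rho$. It equals $\frac g{2(g-1)}$ for even $g$ and $\frac{g+1}{2g}$ for odd $g$. In both cases $\rho\ge\frac{g+1}{2g}$.

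In the notation of (Sym),

$$\mathbb E[b(1-b)]=\frac\rho2(1-\sigma),\qquad\mathbb E[x]\le\frac\rho2.$$

The function $x^2-4x$ is convex and decreasing on $[0,\frac12]$. Jensen's inequality gives

$$\mathrm{ALG}\ge\mathbb E[q(S)]\ge2\rho(1-\sigma)-2\rho+\frac{\rho^2}4=\frac{2\rho}{225}\left(D-15+\frac{225\rho}8\right).\tag{3}$$

*Case $g=16$.* Let $\eta$ be the total share of the merged groups. Each of them has $1-y_i\ge\frac14$, so $D\ge15\eta/4$. Here $\rho=\frac8{15}$, and (3) gives $\mathrm{ALG}\ge4\eta/225$.

Take an optimal partition. In each group that it splits, move the part of smaller share to the other cluster. The moved vertices have total share at most $\eta/2$, so their arcs have total weight at most $\eta W$. The profile changes by at most $2\eta$ in the 1-norm. The algorithm examines the new partition, so (Lip) gives

$$\mathrm{OPT}\le\mathrm{ALG}+6\eta\le339\,\mathrm{ALG}.$$

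*Case $g\ge17$.* We first show that $D\ge\frac38(g-15)$. Since $\sum_i(1-y_i)=g-15$, this is immediate if every $y_i\ge\frac38$. Otherwise, say $y_1=\frac38-\xi$ with $\xi>0$. All other groups have $y_i>\frac38+\xi$, and

$$D-\frac38(g-15)=\sum_i\left(y_i-\frac38\right)(1-y_i)\ge\xi\big(g-15-2(1-y_1)\big)\ge0.$$

Next, $\rho\ge\frac{g+1}{2g}$ implies

$$15-\frac{225\rho}8\le\frac{15(g-15)}{16g}\le\frac{15}{272}(g-15).$$

Substituting both bounds in (3), and using $2\rho\ge1$ and $g-15\ge2$, gives

$$\mathrm{ALG}\ge\frac2{225}\left(\frac38-\frac{15}{272}\right)>\frac1{352}\ge\frac{\mathrm{OPT}}{352}.\qquad\square$$

### Proof of Claim 4

Let $h$ be a vertex of maximum share $\alpha$. By claim 3 we may assume that $\alpha>1/15$. Let $L=\ell W$ be the total weight of the arcs not incident with $h$. One cluster of any partition avoids $h$, so $\mathrm{OPT}\le4\ell$.

Put $\theta=1/(240B)$. The hypothesis gives $W\theta^2\ge3840$. Define

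$$H=\left\{v\ne h:\pi_v>\frac1{\theta W}\right\},\qquad\beta=\pi(H),\qquad Z=V\setminus(H\cup\{h\}).$$

In each of three cases, we find a set $S$ with $q(S)\ge2\ell$ or $q(S)=\Omega(\theta^2)$. Since $\mathrm{OPT}\le\min\{4\ell,1\}$, this proves the claim.

*Case 1: $\ell\le1/(16B^2)$.* Let $S$ consist of the endpoints of all arcs not incident with $h$. Weights are at least 1, so $|S|\le2L$. We have $P(S,S)=\ell$. Every arc across the cut is incident with $h$, so $x\le2B\ell$. By (Sym),

$$q(S)=4\ell(1-\ell-2x)-3x^2\ge4\ell\left(1-(1+4B+3B^2)\ell\right)\ge2\ell.$$

*Case 2: $\ell>1/(16B^2)$ and $\beta\le\theta/16$.* Let $t=\lceil W\theta^2/16\rceil$. Then $t=cW\theta^2$ for some $c\in[\frac1{16},\frac18]$, and $t<L$. Select arcs not incident with $h$ until their weight reaches $t$. At most $t$ arcs are selected. Let $S$ consist of $H$ and the endpoints of these arcs. Then

$$P(S,S)\ge c\theta^2,\qquad\pi(S)\le\beta+\frac{2t}{\theta W}\le\left(\frac1{16}+2c\right)\theta.$$

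The concave function $c-(\frac1{16}+2c)^2$ equals $\frac7{256}$ at both ends of $[\frac1{16},\frac18]$. Hence (Sym) gives $q(S)\ge\frac7{64}\theta^2$.

*Case 3: $\beta>\theta/16$.* Put $p=\beta/(\alpha+\beta)$ and $y=p(1-p)$. Let $S$ contain $H$, omit $h$, and contain each vertex of $Z$ independently with probability $p$. Write $\sigma=\sum_{v\in Z}\pi_v^2$ and $\zeta=P(\{h\},H)$. The share $b$ of $S$ has mean $p$ and variance $y\sigma$, so

$$\mathbb E[b(1-b)]=y(1-\sigma).$$

Let $\phi_v=\Pr[v\in S]-p$. This equals $-p$ at $h$, $1-p$ on $H$, and $0$ on $Z$. Also $\sum_v\pi_v\phi_v=0$. Since $P$ has zero diagonal,

$$\mathbb E[P(S,S)]=p^2+\phi^{\mathsf T}P\phi\ge p^2-2y\zeta.$$

Therefore $\mathbb E[x]\le y(1+2\zeta)$. Using $x^2\ge2yx-y^2$ in (Sym), we get

$$\mathbb E[q(S)]\ge4y(1-\sigma)-(4-2y)y(1+2\zeta)-y^2\ge y(y-4\sigma-8\zeta).$$

We bound the three terms. First, $y\ge\alpha\beta\ge\beta/15$. Second, $4\sigma\le4/(\theta W)\le\theta/960\le\beta/60$. Third, every $v\in H$ has $P_{hv}\le B/W\le\pi_v/240$, so $8\zeta\le\beta/30$.

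It follows that $\mathbb E[q(S)]\ge\beta^2/900=\Omega(\theta^2)$. The method of conditional expectations finds a set with at least this value. □

### Proof of Claim 5

Let $F$ be a cubic graph with maximum cut size $c$. Take two disjoint copies of $F$, with $n$ vertices in total. Let $G$ be the complement of their union, with each edge replaced by two opposite arcs of weight 1. Then $G$ is symmetric and regular, and $W=n(n-4)$.

For a set $S$, put $y=b(1-b)\in[0,\frac14]$. The set cuts at most $2c$ edges of the two copies, so

$$x\ge X(y):=\frac{n^2y-2c}{n(n-4)}.$$

As $x^2-4x$ is decreasing for $x\le2$, (Sym) gives

$$q(S)\le\psi(y):=4y-4X(y)+X(y)^2.$$

The function $\psi$ is convex. Since $c=O(n)$, we have $\psi(0)=O(1/n)$ and $\psi(\frac14)=\frac1{16}+O(1/n)$. Thus $\mathrm{OPT}\le\psi(\frac14)$ for large $n$.

Equality is attained by taking one side of a maximum cut in the first copy and the opposite side in the second. Finally, $\psi(\frac14)$ is strictly increasing in $c$, so OPT determines $c$. □

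### Proof of Claim 6

Order the vertices by nondecreasing share. For each vertex $i$, let $N_i$ be the set of earlier vertices $j$ with $P_{ij}\ge3\pi_i\pi_j$. Add elements of $N_i$ to an initially empty set $T_i$ until $\pi(T_i)\ge\pi_i$ or $N_i$ is exhausted. The algorithm tests the sets $S_i=\{i\}\cup T_i$. Suppose that $q(S_i)\le0$ for all $i$. By (Sym),

$$2P(\{i\},T_i)\le P(S_i,S_i)\le\pi(S_i)^2.\tag{4}$$

If $\pi(T_i)\ge\pi_i$, then $\pi(T_i)=c\pi_i$ with $1\le c\le2$. Inequality (4) would give $6c\le(1+c)^2$, which is false on $[1,2]$. Hence $T_i=N_i$ and $\pi(N_i)<\pi_i$. Now (4) gives $P(\{i\},N_i)\le2\pi_i^2$. Since $P_{ij}\le\pi_j$,

$$\sum_{j\in N_i}\frac{P_{ij}^2}{\pi_i\pi_j}\le\frac{P(\{i\},N_i)}{\pi_i}\le2\pi_i.$$

Summing over $i$ and counting both orders, the pairs with $P_{ij}\ge3\pi_i\pi_j$ contribute at most 4 to the sum in the claim. The other pairs contribute at most $3\sum_{i,j}P_{ij}=3$. The sum is therefore at most 7. □

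### Proof of Claim 7

Run the algorithm of claim 6, and suppose it finds no positive partition. Let $\Pi$ be the diagonal matrix of shares. The symmetric matrix $\Pi^{-1/2}P\Pi^{-1/2}$ is similar to the stochastic matrix $\Pi^{-1}P$, so its eigenvalues $\lambda_j$ lie in $[-1,1]$. Its squared Frobenius norm is the sum in claim 6, so $\sum_j\lambda_j^2\le7$.

*Low-rank approximation.* Order the eigenvalues by decreasing absolute value, and let $v_j$ be corresponding orthonormal eigenvectors. Put $f_j(z)=v_j^{\mathsf T}\Pi^{1/2}z$. For $z\in[0,1]^V$,

$$z^{\mathsf T}Pz=\sum_j\lambda_jf_j(z)^2,\qquad\sum_jf_j(z)^2\le1.$$

Let $\gamma=\delta/100$ and $k=\min\{n,\lceil7/\gamma^2\rceil\}$. Then $|\lambda_j|\le\gamma$ for $j>k$, so discarding those terms causes an error of at most $\gamma$. A spectral decomposition computed to inverse-polynomial accuracy in $n/\gamma$ thus supplies rational numbers and rational linear forms, again denoted $\lambda_j$ and $f_j$, such that

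$$|\lambda_j|\le1,\qquad|f_j(z)|\le1,\qquad\Big|z^{\mathsf T}Pz-\sum_{j\le k}\lambda_jf_j(z)^2\Big|\le2\gamma\tag{5}$$

on $[0,1]^V$. We also use the two forms

$$f^{in}(z)=\frac1W\sum_id_i^{in}z_i,\qquad f^{out}(z)=\frac1W\sum_id_i^{out}z_i.$$

*Algorithm.* Divide $[-1,1]$ into $\lceil2k/\gamma\rceil$ equal closed intervals. Enumerate all choices of an interval for each of the $k+2$ forms, together with a label in $\{0,1\}$ for each vertex of share greater than $\gamma$. The number of choices is at most

$$2^{1/\gamma}\lceil2k/\gamma\rceil^{k+2}=2^{O(\delta^{-2}\log(2/\delta))}.$$

For each choice, use linear programming to find a consistent $z\in[0,1]^V$, if one exists. Consider the random partition that places each vertex $i$ in $C_1$ independently with probability $z_i$, and derandomize it. Return the best partition found.

*Analysis.* Let $z^*$ be the indicator of $C_1$ in an optimal partition, and let $u^*$ be its profile. Some choice is consistent with $z^*$. Let $z$ be the point found for that choice. Each form differs by at most $\gamma/k$ at $z$ and $z^*$. By (5),

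$$\left|z^{\mathsf T}Pz-z^{*\mathsf T}Pz^*\right|\le4\gamma+k\cdot\frac{2\gamma}k=6\gamma.$$

Since there are no loops, the expected profile $\bar u$ of the random partition is given by

$$\begin{aligned}\bar u_{11}&=z^{\mathsf T}Pz,&\bar u_{01}&=f^{in}(z)-\bar u_{11},\\\bar u_{10}&=f^{out}(z)-\bar u_{11},&\bar u_{00}&=1-f^{in}(z)-f^{out}(z)+\bar u_{11}.\end{aligned}$$

The same formulas express $u^*$ in terms of $z^*$. Hence $\|\bar u-u^*\|_1\le(6+7+7+8)\gamma=28\gamma$, and (Lip) gives $\Phi(\bar u)\ge\mathrm{OPT}-84\gamma$.

Only vertices of share at most $\gamma$ have random labels. Changing the label of vertex $i$ changes each entry of the profile by at most $2\pi_i$. Each entry therefore has variance at most $\sum_{i:\pi_i\le\gamma}\pi_i^2\le\gamma$. By Cauchy–Schwarz, covariances are also at most $\gamma$ in absolute value. We conclude that

$$\mathbb E[Q]\ge\Phi(\bar u)-7\gamma\ge\delta-91\gamma>0.$$

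The derandomized partition has positive modularity. □
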